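# From Multiplicative to Additive: The Minimax Regret of Stability–Plasticity Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPIN optimizer of Wu, Wang and Lin limits forgetting by predicting with an exponential moving average, with coefficient $\alpha$, of the iterates of a base optimizer. Its regret guarantee has order $\sqrt{T/\alpha}$, so a longer averaging window multiplies the regret. We show that this cost can be made additive. We construct a base optimizer that almost cancels the lag of the average while staying in the domain. Under the original assumptions, the coefficient of $\sqrt T$ in its regret does not depend on $\alpha$. We then prove that, on domains of diameter at most one and Gaussian width at most $w$, the minimax regret over all base optimizers is

$$\Theta\Big(\min\Big\{T,\ \sqrt T+\frac w\alpha\sqrt{\ln\big(1+\alpha T/w^2\big)}\Big\}\Big)$$

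for 1-Lipschitz losses. This holds for every interpolation coefficient, with or without smoothness, and the logarithm is necessary. We also find the exact leading constant when the width is unrestricted, and show that a change of base optimizer is needed for these gains.

## 1 Introduction

In Online Continual Learning (OCL), a model sees each sample of a drifting stream once and has to absorb new data without losing what it has learned. Weight averaging is a simple way to balance these demands. SPIN (Stability-Plasticity INterpolation), introduced by Wu, Wang and Lin [1], keeps a fast sequence driven by a base optimizer and a slow sequence that averages it with coefficient $\alpha$. Gradients are taken between the two, and the slow sequence makes the predictions.

The main theorem of [1] uses projected SGD as the base optimizer. For convex, smooth, $G$-Lipschitz losses on a domain of diameter $D$, with gradient variance $\sigma^2$, it gives with probability at least $1-\delta$

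$$R_T\le DG\sqrt{\frac{(2-\alpha)T}{\alpha}}+\mathcal E_\delta,\qquad \mathcal E_\delta:=D\sigma\sqrt{2T\ln\tfrac1\delta}+\tfrac23DG\ln\tfrac1\delta. \tag{1}$$

At the value $\alpha=0.05$ used in [1], the leading term is more than six times that of online gradient descent [2]. A window $1/\alpha$ of length $\sqrt T$ raises it to order $T^{3/4}$. This leads us to ask: *how much regret does a stability sequence force, if the base optimizer is designed with the averaging in mind?*

The factor in (1) comes from the lag between the two sequences. Without constraints, the fast sequence could remove the lag by running ahead of its target. Near the boundary of the domain it has no room to do so. We make room by smoothing the target with Gaussian noise. Running ahead then amounts to skewing the noise, which keeps the iterate feasible. Our contributions are as follows.

(1) We give a base optimizer for which, under the assumptions of [1], the first term of (1) becomes $DG\sqrt T+O(\sqrt{\ln T})$ for each fixed domain and each fixed $\alpha$ (Theorem 1). A variant with one projection per round has the same leading term in expectation.

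(2) We determine the minimax regret up to a universal constant, simultaneously in the horizon, both SPIN coefficients and the Gaussian width (Theorem 2). Windows as long as $\sqrt{T/\ln T}/w$ cost only a constant factor.

(3) We show that the leading term of (1) is exact for projected SGD. Over all base optimizers and with no bound on the width, the exact leading term is smaller by the factor $\sqrt2\,(2-\alpha)$ (Proposition 2 and Theorem 3).

## 2 Related Work

**Averaging-Based Optimization.** SPIN has the same coupled structure as Generalized Primal Averaging [3], which builds on Schedule-Free optimization [4]. Those works optimize a fixed objective. For the regret of the averaged sequence under changing losses, the closest result is (1).

**Online Learning with Memory and Dynamics.** A loss charged at a moving average is a loss with memory. The general bounds of Kumar, Dean and Kleinberg [5] give order $\sqrt{T/\alpha}$ here. Their matching lower bound uses general functions of the history, which need not be functions of the average. Brown, Papadimitriou and Roughgarden [6] choose inputs so that the state of a system follows a no-regret sequence, and we use the same principle. They make room at the boundary by shrinking the domain, which again gives order $\sqrt{T/\alpha}$ for a moving average. We are not aware of an earlier bound with an additive dependence on the window for general convex domains.

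**Perturbation and Stability.** Our analysis of the target sequence follows the smoothed-potential method of Abernethy et al. [7]. The target is the mean of a regularized and perturbed leader. Abernethy et al. [8], drawing on differential privacy, used the multiplicative closeness of consecutive laws of this leader to prove small-loss bounds. That closeness motivates our construction. The sign flip used to skew a symmetric law is due to Azzalini and Capitanio [9]. The new ingredients are the tracking estimate of Proposition 1 and the lower bounds.

## 3 Preliminaries

**The SPIN Recursion.** Fix $\alpha\in(0,1)$ and $\beta\in[0,1]$, and write $\rho=1-\alpha$. Starting from $\theta_1=\phi_1\in\mathcal X$, SPIN runs

$$x_t=(1-\beta)\phi_t+\beta\theta_t,\qquad \phi_{t+1}=\mathit{Opt}(g_1,\dots,g_t)\in\mathcal X,\qquad \theta_{t+1}=\rho\theta_t+\alpha\phi_{t+1}, \tag{2}$$

where $g_t$ is a stochastic gradient of $\mathcal L_t$ at $x_t$. The base optimizer $\mathit{Opt}$ knows the problem parameters, chooses $\phi_1$, and may keep internal state and randomize. Bound (1) concerns $\phi_{t+1}=\Pi(\phi_t-\gamma g_t)$, where $\Pi$ is the Euclidean projection onto $\mathcal X$. The regret is

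$$R_T=\sum_{t=1}^T\big(\mathcal L_t(\theta_t)-\mathcal L_t(\theta^\star)\big),\qquad \theta^\star\in\arg\min_{u\in\mathcal X}\sum_{t=1}^T\mathcal L_t(u).$$

**Assumptions.** We work in the setting of [1].

- (i) $\mathcal X\subset\mathbb R^d$ is closed and convex, with diameter at most $D$.
- (ii) The losses are fixed in advance and are convex, $G$-Lipschitz and $\eta$-smooth on $\mathcal X$. We write $\eta=\infty$ for nonsmooth losses, where gradients mean subgradients.
- (iii) Given everything drawn before it, $g_t$ has mean $\nabla\mathcal L_t(x_t)$ and variance at most $\sigma^2$. Also $\|g_t\|\le G$.

**Radius and Width.** Place the origin in $\mathcal X$ and let $r\le D$ bound the norm on $\mathcal X$. Any origin allows $r=D$. The center of the smallest enclosing ball lies in $\mathcal X$ and allows $r=D/\sqrt2$, by Jung's theorem.

Let $w\ge1$ satisfy

$$\mathbb E\max_{u\in\mathcal X}\langle Z,u\rangle\le wD,\qquad Z\sim\mathcal N(0,I_d).$$

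This adds no assumption, because $w=\sqrt d$ is always valid. For a polytope with $K\ge2$ vertices, $w=\sqrt{2\ln K}$ is valid. The cost of averaging will be

$$\Psi=\frac w\alpha\sqrt{\ln\Big(1+\frac{\alpha T}{w^2}\Big)}.$$

The inequalities $\ln(1+y)\le y$ and $\ln(1+y)\le\ln(1/\alpha)+\alpha y$ give

$$\Psi\le\sqrt{T/\alpha}\qquad\text{and}\qquad \Psi\le\sqrt T+\frac w\alpha\sqrt{\ln(1/\alpha)}. \tag{3}$$

**Minimax Regret.** Define

$$\mathfrak R_w=\sup_{\mathcal X}\ \inf_{\mathit{Opt}}\ \sup\ \mathbb E R_T.$$

The outer supremum is over domains of any dimension with diameter at most $D$ and Gaussian width at most $wD$. The inner one is over losses and gradients satisfying (ii) and (iii). We write $\mathfrak R_\infty$ when the width is unrestricted.

## 4 Method

Section 4.1 defines the base optimizer, Section 4.2 identifies the sequence that its average tracks, and Section 4.3 gives the regret bounds.

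### 4.1 The Skewed Base Optimizer

Set

$$k=\sqrt{2\ln\Big(1+\frac{\alpha T}{w^2}\Big)},\qquad \gamma=\frac{r}{G\sqrt{T+2\Psi^2}},\qquad \ell=\ln\frac1\rho\ge\alpha,\qquad s=\frac{k\gamma G}{\ell}.$$

The optimizer stores $z_t=-\gamma\sum_{j<t}g_j$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. After receiving $g_t$, it forms a random point in three steps.

1. Draw $Z\sim\mathcal N(0,I_d)$ and, independently, $V\in[0,1]$ with density $\ell\rho^{1-v}/\alpha$.
2. Put $Y=-\langle g_t,Z\rangle/(kG)$. Let $\chi=1$ with probability $(1+\operatorname{clip}Y)/2$, and $\chi=-1$ otherwise.
3. Set $P_{t+1}=\Pi(z_t-V\gamma g_t+s\chi Z)$.

The initial point is $P_1=\Pi(sZ)$. The **sampled version** takes $\phi_t=P_t$. The **mean version** takes $\phi_t$ to be the expectation of $P_t$ over these draws, so it is a deterministic function of the gradients. Both versions stay in $\mathcal X$, and neither needs to know $\beta$, $\eta$ or $\sigma$.

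### 4.2 A Tracking View

Define the smoothed projection and the target sequence by

$$\mu(z)=\mathbb E\,\Pi(z+sZ),\qquad \mu_t=\mu(z_t).$$

The target is a smoothed form of lazy gradient descent and involves no averaging over time.

**Proposition 1 (Tracking).** *For any vectors $g_t$ of norm at most $G$, the mean version satisfies*

$$\|\theta_t-\mu_t\|\le\frac{\gamma G}{\alpha}e^{-k^2/2},\qquad \|\phi_{t+1}-\theta_t\|\le\frac{3\gamma G}{\alpha}.$$

The proof is in Appendix A.1. For small $\alpha$, projected SGD has a lag of order $\gamma G/\alpha$, and skewing multiplies this lag by $e^{-k^2/2}$. The smoothing costs at most $kwDG/\alpha$ in total over the whole stream. Our choice of $k$ balances these two effects.

### 4.3 Theoretical Analysis

**Theorem 1 (Additive Regret Bound).** *Under (i)–(iii), for every $\alpha\in(0,1)$, $\beta\in[0,1]$ and $\delta\in(0,1)$, SPIN with the mean version satisfies, with probability at least $1-\delta$,*

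$$R_T\le rG\sqrt T+3DG\Psi+\frac{9\eta r^2(1-\beta)^2}{2\alpha^2}+\mathcal E_\delta.$$

The noise term is the same as in (1), and the leading term is that of gradient descent without averaging. For fixed parameters, the two middle terms grow only as $\sqrt{\ln T}$. The proof is in Appendix A.2.

Randomization removes the smoothness term at the cost of a constant factor, and the remaining terms cannot be improved.

**Theorem 2 (Minimax Regret).** *For all $T\ge1$, $\alpha\in(0,1)$, $\beta\in[0,1]$, $w\ge1$, $\eta\in[0,\infty]$ and $\sigma\ge0$,*

$$\frac{DG}{400}\min\{T,\sqrt T+\Psi\}\ \le\ \mathfrak R_w\ \le\ 7DG\min\{T,\sqrt T+\Psi\}.$$

*The optimizer giving the upper bound also satisfies, with probability at least $1-\delta$,*

$$R_T\le7DG(\sqrt T+\Psi)+6DG\sqrt{T\ln(1/\delta)}.$$

By (3), the minimax regret is $O(DG\sqrt T)$ whenever $\alpha\ge w\sqrt{\ln T/T}$. At that value of $\alpha$, the bound (1) has order $DG\,T^{3/4}(w^2\ln T)^{-1/4}$. The rate $\sqrt{T/\alpha}$ returns once $w^2\ge\alpha T\ge1$. The proof is in Appendices A.3 and A.4.

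## 5 Further Analysis

We now examine which parts of the construction are needed.

**Q1: Could projected SGD do as well with a different step size?** It cannot, even in one dimension.

**Proposition 2.** *Fix $\alpha$, $\beta$ and $\mathcal X=[r-D,r]$ with $D/2\le r\le D$. Run SPIN from $\theta_1=\phi_1=0$ with projected SGD and any constant step size, which may depend on $T$. There are linear losses with exact gradients for which*

$$R_T\ge(1-o(1))\,rG\sqrt{(2-\alpha)T/\alpha}\qquad(T\to\infty).$$

For $r=D$ this matches the leading term of (1). On the same interval, Theorem 1 gives leading term $rG\sqrt T$. The proof is in Appendix A.5.

**Q2: What is the best bound with no restriction on the width?** Here the classical relaxed (Krasnosel'skiĭ–Mann) gradient step is optimal, including its leading constant.

**Theorem 3 (Exact Dimension-Free Constant).** *Let $\eta<\infty$ and $M=DG\sqrt{T/(2\alpha(2-\alpha))}$. Then*

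$$\Big(1-\frac1{2\alpha T}\Big)M\ \le\ \mathfrak R_\infty\ \le\ M+\frac{\eta D^2(1-\beta)^2}{2\alpha}.$$

*The upper bound is achieved by $\phi_{t+1}=\Pi(\theta_t-\kappa g_t)$ for a suitable $\kappa$. With $\mathcal E_\delta$ added, it bounds $R_T$ with probability at least $1-\delta$.*

The first term of (1) equals $\sqrt2\,(2-\alpha)M$. The factor $\sqrt2$ is saved by starting at the center, and the factor $2-\alpha$ by the update. The proof is in Appendix A.6.

**Q3: Must the Gaussian expectation be computed?** For smooth losses, one sample and one projection per round suffice.

**Proposition 3.** *Under (i)–(iii), SPIN with the sampled version satisfies*

$$\mathbb ER_T\le rG\sqrt T+3DG\Psi+\frac{4\eta r^2(1+k\sqrt d)^2}{\alpha^2}.$$

For fixed parameters this is $rG\sqrt T+O(\ln T)$. The proof is in Appendix A.7.

**Q4: How does the cost depend on the dimension alone?**

**Corollary 1.** *There are universal constants $c,C>0$ such that the minimax regret over domains in $\mathbb R^d$ of diameter at most $D$ lies between*

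$$cDG\min\Big\{T,\sqrt{\tfrac T\alpha},\sqrt T+\tfrac{\sqrt d}{\alpha}\Big\}\quad\text{and}\quad CDG\min\Big\{T,\sqrt{\tfrac T\alpha},\sqrt T+\tfrac{\sqrt{d\ln(e/\alpha)}}{\alpha}\Big\}.$$

The proof is at the end of Appendix A.4.

## 6 Conclusion and Limitations

We determined the worst-case regret forced by the stability sequence of SPIN. With a suitable base optimizer, averaging adds a term of order $DG\Psi$ to the usual $DG\sqrt T$. Up to the trivial cap $DGT$, no base optimizer can improve this rate.

**Limitations:** The results concern static regret for convex losses with a known horizon, and we have not tested the optimizer on neural networks. The upper bounds in Theorems 1 and 2 use exact Gaussian expectations. The one-projection guarantee needs smoothness and holds in expectation. Theorem 2 is tight over the class of domains with a given width, and an individual domain can be easier. In terms of dimension alone, a factor $\sqrt{\ln(e/\alpha)}$ remains open.

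## References

[1] Y. Wu, Z. Wang and S. Lin. From generic to dedicated: A novel optimizer for online continual learning. arXiv:2610.27835, 2026.

[2] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[3] A. Defazio, K. Mishchenko, P. Raman, H.-J. M. Shi and L. Xiao. Smoothing DiLoCo with primal averaging for faster training of LLMs. arXiv:2512.17131, 2025.

[4] A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled and A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.

[5] R. Kumar, S. Dean and R. Kleinberg. Online convex optimization with unbounded memory. *NeurIPS*, 2023.

[6] W. Brown, C. Papadimitriou and T. Roughgarden. Online Stackelberg optimization via nonlinear control. arXiv:2406.18805, 2024.

[7] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[8] J. Abernethy, Y. H. Jung, C. Lee, A. McMillan and A. Tewari. Online learning via the differential privacy lens. *NeurIPS*, 2019.

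[9] A. Azzalini and A. Capitanio. Distributions generated by perturbation of symmetry with emphasis on a multivariate skew t-distribution. *J. R. Stat. Soc. B*, 2003.

[10] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

## Appendix A: Proofs

We will use the unrolled form of (2):

$$\theta_t=\sum_{j\le t}c_j\rho^{t-j}\phi_j,\qquad c_1=1,\quad c_j=\alpha\ \ (j\ge2). \tag{4}$$

The weights sum to one. Under them $t-j$ is a truncated geometric variable, so $\sum_jc_j\rho^{t-j}(t-j)\le\rho/\alpha$.

### A.1 Proof of Proposition 1 (Tracking)

Fix $t$ and the gradients, and write $Q(Z)=\Pi(z_t-V\gamma g_t+sZ)$.

**1. The Exact Correction.** Differentiating the Gaussian density shows that the derivative of $\mu$ at $z$ in the direction $-\gamma g_t$ is

$$-\frac\gamma s\,\mathbb E\big[\langle g_t,Z\rangle\Pi(z+sZ)\big]=\ell\,\mathbb E\big[Y\,\Pi(z+sZ)\big].$$

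Since $\frac{d}{dv}\rho^{1-v}=\ell\rho^{1-v}$, the definition of $V$ gives

$$\mu_{t+1}-\rho\mu_t=\int_0^1\frac d{dv}\Big[\rho^{1-v}\mu(z_t-v\gamma g_t)\Big]dv=\alpha\,\mathbb E\big[(1+Y)Q(Z)\big].$$

**2. The Feasible Correction.** The variable $\operatorname{clip}Y$ is odd in $Z$. Hence

$$\phi_{t+1}=\mathbb E\Big[\tfrac{1+\operatorname{clip}Y}2Q(Z)+\tfrac{1-\operatorname{clip}Y}2Q(-Z)\Big]=\mathbb E\big[(1+\operatorname{clip}Y)Q(Z)\big].$$

With $e_t=\mathbb E[(Y-\operatorname{clip}Y)Q(Z)]$, we obtain

$$\mu_{t+1}=\rho\mu_t+\alpha(\phi_{t+1}+e_t). \tag{5}$$

**3. The Clipping Error.** If $g_t=0$, then $e_t=0$. Otherwise let $N=\langle g_t,Z\rangle/\|g_t\|$, and let $Z'$ be the reflection of $Z$ in the hyperplane $g_t^\perp$. Reflection preserves the Gaussian law and changes the sign of $Y$, so

$$e_t=\tfrac12\mathbb E\big[(Y-\operatorname{clip}Y)(Q(Z)-Q(Z'))\big].$$

Projection is nonexpansive, so $\|Q(Z)-Q(Z')\|\le2s|N|$. Also $|Y-\operatorname{clip}Y|\le(|N|-k)_+/k$. Integration by parts gives

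$$\|e_t\|\le\frac sk\,\mathbb E\big[|N|(|N|-k)_+\big]=\frac sk\Pr(|N|>k)\le\frac{\gamma G}\alpha e^{-k^2/2}=:\epsilon.$$

**4. Final Bound.** By (2) and (5),

$$\mu_{t+1}-\theta_{t+1}=\rho(\mu_t-\theta_t)+\alpha e_t.$$

Since $\theta_1=\mu_1$, induction gives $\|\mu_t-\theta_t\|\le\epsilon$. Equation (5) also gives

$$\phi_{t+1}-\theta_t=\frac{\mu_{t+1}-\mu_t}\alpha+(\mu_t-\theta_t)-e_t.$$

The map $\mu$ is 1-Lipschitz, so this vector has norm at most $\gamma G/\alpha+2\epsilon\le3\gamma G/\alpha$. ∎

### A.2 Proof of Theorem 1 (Additive Regret Bound)

**1. Linearization.** This step holds for every base optimizer. Expand $\mathcal L_t$ at $x_t$, using smoothness for $\mathcal L_t(\theta_t)$ and convexity for $\mathcal L_t(\theta^\star)$. Since $x_t-\theta_t=(1-\beta)(\phi_t-\theta_t)$,

$$\mathcal L_t(\theta_t)-\mathcal L_t(\theta^\star)\le\langle\nabla\mathcal L_t(x_t),\theta_t-\theta^\star\rangle+\frac\eta2(1-\beta)^2\|\phi_t-\theta_t\|^2. \tag{6}$$

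We use Freedman's inequality [10] in the following form. If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, then their sum is at most $\sqrt{2v\ln(1/\delta)}+\frac b3\ln(1/\delta)$ with probability at least $1-\delta$.

Apply it to $\langle\nabla\mathcal L_t(x_t)-g_t,\theta_t-\theta^\star\rangle$, with $b=2DG$ and $v=TD^2\sigma^2$. With probability at least $1-\delta$,

$$R_T\le\sum_t\langle g_t,\theta_t-\theta^\star\rangle+\frac\eta2(1-\beta)^2\sum_t\|\phi_t-\theta_t\|^2+\mathcal E_\delta. \tag{7}$$

The same inequality holds in expectation without $\mathcal E_\delta$.

**2. Regret of the Target.** Define

$$F(z)=\mathbb E\max_{u\in\mathcal X}\Big(\langle z+sZ,u\rangle-\tfrac12\|u\|^2\Big).$$

The unique maximizer is $\Pi(z+sZ)$. Thus $\nabla F=\mu$, the function $F$ is 1-smooth, and

$$F(z_{t+1})\le F(z_t)-\gamma\langle g_t,\mu_t\rangle+\tfrac12\gamma^2G^2.$$

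Moreover $F(0)\le swD$, and $F(z_{T+1})\ge\langle z_{T+1},u\rangle-r^2/2$ for every $u\in\mathcal X$. Summing gives

$$\sum_t\langle g_t,\mu_t-u\rangle\le\frac{r^2}{2\gamma}+\frac{\gamma G^2T}2+\frac{swD}\gamma.$$

The last term is at most $kwDG/\alpha=\sqrt2\,DG\Psi$.

**3. Cost of Tracking.** Put $y=\alpha T/w^2$, so that $e^{-k^2/2}=1/(1+y)$. Proposition 1 and the inequality $y/(1+y)\le\ln(1+y)$ give

$$\sum_t\langle g_t,\theta_t-\mu_t\rangle\le\frac{\gamma G^2T}{\alpha(1+y)}=\gamma G^2\frac{w^2}{\alpha^2}\cdot\frac y{1+y}\le\gamma G^2\Psi^2.$$

Add the two bounds and substitute $\gamma$. For every sequence with $\|g_t\|\le G$ and every $u\in\mathcal X$,

$$\sum_t\langle g_t,\theta_t-u\rangle\le rG\sqrt{T+2\Psi^2}+\sqrt2\,DG\Psi\le rG\sqrt T+3DG\Psi. \tag{8}$$

**4. Final Bound.** We have $\phi_1=\theta_1$ and $\phi_{t+1}-\theta_{t+1}=\rho(\phi_{t+1}-\theta_t)$. By Proposition 1,

$$\sum_t\|\phi_t-\theta_t\|^2\le9T\gamma^2G^2/\alpha^2\le9r^2/\alpha^2.$$

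Insert this and (8) into (7). ∎

### A.3 Proof of Theorem 2 (Upper Bound)

The bound $R_T\le DGT$ always holds. For the other bound, note that the choice $\phi_t=\theta_{t-1}$ makes $x_t=\theta_t=\theta_{t-1}$ for every $\beta$. We call such a round a *hold*.

**1. Pairing the Rounds.** Let $n=\lceil T/2\rceil$, and append a zero loss if $T$ is odd. Run the mean version with horizon $n$ as an inner routine. Denote its iterates by $\phi_j',\theta_j'$ and its step size by $\gamma'$. Put $\theta_0=\theta_0'=\theta_1'$.

Before pair $j$, choose $\tau_j\in\{2j-1,2j\}$ by a fair coin. Hold in round $\tau_j$, and set $\phi_t=\phi_j'$ in the other round. Pass $g_{\tau_j}$ to the inner routine as its $j$-th gradient.

By induction, $\theta_{2j}=\theta_j'$. The iterate $\theta_{2j-1}$ equals $\theta_{j-1}'$ if the hold comes first, and $\theta_j'$ otherwise. Both inner points are determined before the coin is drawn. By Proposition 1, they are at most $3\gamma'G$ apart.

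**2. Regret of One Pair.** Write $f_t=\mathcal L_t-\mathcal L_t(\theta^\star)$ and $A_j=f_{2j-1}(\theta_{2j-1})+f_{2j}(\theta_{2j})$. Let $\mathbb E_j$ condition on the earlier pairs. Then

$$\begin{aligned}\mathbb E_jA_j&\le f_{2j-1}(\theta_{j-1}')+f_{2j}(\theta_j')+\tfrac32\gamma'G^2\\&=2\,\mathbb E_jf_{\tau_j}(\theta_{\tau_j})+\tfrac32\gamma'G^2\\&\le2\,\mathbb E_j\langle g_{\tau_j},\theta_j'-\theta^\star\rangle+\tfrac92\gamma'G^2.\end{aligned}$$

The first line uses the Lipschitz bound on an event of probability $1/2$. The last uses convexity and unbiasedness at $x_{\tau_j}=\theta_{\tau_j}$, and then replaces $\theta_{\tau_j}$ by $\theta_j'$. These two points differ with probability at most $1/2$.

**3. Final Bound.** Apply (8) to the inner routine. We have $n\gamma'G^2\le DG\sqrt n$ and $n\le T$, and $\Psi$ increases with the horizon. Therefore

$$\mathbb ER_T\le\tfrac{13}2DG\sqrt T+6DG\Psi.$$

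The variables $A_j-2\langle g_{\tau_j},\theta_j'-\theta^\star\rangle$ lie in $[-4DG,4DG]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ their sum exceeds the sum of their conditional means by at most $8DG\sqrt{n\ln(1/\delta)/2}$. Since (8) holds on every sample path, the high-probability claim follows. ∎

### A.4 Proof of Theorem 2 (Lower Bound) and Corollary 1

We use linear losses $\mathcal L_t(u)=-G\langle a_t,u\rangle$ with $\|a_t\|\le1$ and exact gradients. They are admissible for all $\eta$ and $\sigma$, and the feedback does not depend on $\beta$. The gain vectors $a_t$ are drawn at random in advance. A lower bound on the average regret then holds for some fixed sequence.

**1. Two Bounds on an Interval.** The interval $[-D/2,D/2]$ has Gaussian width less than $D$. If the $a_t$ are independent uniform signs, the learner's expected gain is zero. Khintchine's inequality gives

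$$\mathbb ER_T=\tfrac{DG}2\,\mathbb E\Big|\sum_ta_t\Big|\ge\tfrac14DG\sqrt T. \tag{9}$$

If all $a_t$ equal one uniform sign $a$, then (2) gives $D/2-a\theta_t\ge\rho^{t-1}(D/2-a\theta_1)$. Hence

$$\mathbb ER_T\ge\frac{DG}2\cdot\frac{1-\rho^T}\alpha\ge\tfrac14DG\min\{T,1/\alpha\}. \tag{10}$$

If $\alpha T<24$, then $\Psi\le5/\alpha$ by (3), so (10) is at least $DG\min\{T,\Psi\}/20$. In Steps 2–5 we assume $\alpha T\ge24$.

**2. Gains That an Average Cannot Collect.** Define

$$b_j=\mathbb E\Big[\sum_{t=j}^T\rho^{t-j}a_t\ \Big|\ a_1,\dots,a_{j-1}\Big].$$

The point $\phi_j$ depends only on $a_1,\dots,a_{j-1}$ and independent randomness. By (4),

$$\mathbb E\sum_t\langle a_t,\theta_t\rangle=\sum_jc_j\,\mathbb E\langle b_j,\phi_j\rangle.$$

Suppose that $\mathcal X$ lies in the nonnegative orthant and that all coordinates of every $b_j$ are nonpositive. Then every base optimizer has expected gain at most zero.

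**3. A Test of One Coordinate.** Let

$$B=\lfloor1/\alpha\rfloor\ge\frac1{2\alpha},\qquad S=\sum_{i=0}^{B-1}\rho^i\ge\frac B2,\qquad q=\frac S{1+S}.$$

The bound on $S$ follows from $\rho^i\ge1-i/B$. Fix an integer $h\ge1$. Draw $J\in\{0,\dots,(h+1)B\}$ with $\Pr(J\ge i)=q^i$ on this range. A *test* is a string of length $(h+2)B$, consisting of $J$ entries $+1$, then $B$ entries $-1$, then zeros.

Let $v_i$ be the expected discounted sum of the remaining entries, given that the first $i$ entries are $+1$. Then $v_{(h+1)B}=-S$. For smaller $i$, the identity $(1-q)S=q$ gives

$$v_i=q(1+\rho v_{i+1})-(1-q)S=q\rho v_{i+1}.$$

Thus every $v_i$ is nonpositive. After the first $-1$, all remaining entries are nonpositive. Before the test begins, its expected discounted sum is a positive multiple of $v_0$. So the conditional discounted sum is nonpositive at all times.

Nevertheless, the entries of a test sum to $hB$ with probability

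$$q^{(h+1)B}\ge e^{-(h+1)B/S}\ge e^{-2(h+1)}\ge8^{-(h+1)}.$$

**4. The Domain.** Let $m\ge1$ be an integer with $m\,24^h\le\alpha T$. Put $K=8^h$ and

$$\mathcal X=\lambda\,\big(\operatorname{conv}\{0,\mathbf e_1,\dots,\mathbf e_K\}\big)^m\subset\mathbb R^{mK},\qquad \lambda=\frac D{3\sqrt{mh}}.$$

Its diameter is $\lambda\sqrt{2m}\le D$. Its Gaussian width is at most $\lambda m\sqrt{2\ln(K+1)}\le D\sqrt m$.

Give each of the $mK$ coordinates an independent test, on disjoint time intervals, and set all other gains to zero. This takes $m8^h(h+2)B\le m24^hB\le T$ rounds. By Steps 2 and 3, the learner's expected gain is at most zero.

In each of the $m$ factors, some test sums to $hB$ with probability at least $1-e^{-1/8}\ge1/9$. The comparator selects the corresponding vertex if there is one, and $0$ otherwise. Therefore

$$\mathbb ER_T\ge\frac{G\lambda mhB}9\ge\frac{DG\sqrt{mh}}{54\,\alpha}. \tag{11}$$

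**5. Choice of Parameters.** Take

$$m=\big\lfloor\min\{w^2,\alpha T/24\}\big\rfloor,\qquad h=\big\lfloor\log_{24}(\alpha T/m)\big\rfloor.$$

Then $m,h\ge1$ and $m24^h\le\alpha T$, and the width is at most $wD$. There are two cases.

- If $w^2\ge\alpha T/24$, then $\alpha^2\Psi^2\le\alpha T\le48m$.
- Otherwise $m\le w^2\le2m$, so $\alpha^2\Psi^2\le2m\ln(1+24^{h+1})\le14mh$.

In both cases $\alpha\Psi\le7\sqrt{mh}$, and (11) is at least $DG\Psi/378$.

**6. Final Bound.** For all parameters we now have $\mathfrak R_w\ge DG\min\{T,\Psi\}/378$. Together with (9), this gives

$$DG\min\{T,\sqrt T+\Psi\}\le DG\sqrt T+DG\min\{T,\Psi\}\le382\,\mathfrak R_w.\qquad∎$$

**Proof of Corollary 1.** For the upper bound, use Theorem 2 with $w=\sqrt d$ and apply (3).

For the lower bound, first suppose $d\ge8$ and $\alpha T\ge24$. Use (11) with $h=1$ and $m=\lfloor\min\{d/8,\alpha T/24\}\rfloor$. The domain fits in $\mathbb R^d$, and the regret is at least a constant times $DG\min\{\sqrt d/\alpha,\sqrt{T/\alpha}\}$. If $d<8$ or $\alpha T<24$, then $\min\{\sqrt d/\alpha,\sqrt{T/\alpha}\}\le5/\alpha$, and we use (10) instead. In either case, combining with (9) gives the claim. ∎

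### A.5 Proof of Proposition 2 (Projected SGD)

Rescale so that $G=1$, and let $\gamma$ now denote the step size of SGD. We use $\mathcal L_t(u)=-a_tu$ with $a_t=\pm1$. Constants in this proof may depend on $\alpha$, $r$ and $D$.

**1. Small Steps.** Suppose $\gamma\le T^{-2/3}$, and take $a_t=1$. Then $\theta_t\le\gamma t$. Against the comparator $r$, each of the first $\lfloor rT^{2/3}/2\rfloor$ rounds costs at least $r/2$, and no round has negative cost. Thus $R_T=\Omega(T^{2/3})$.

**2. Large Steps.** Suppose $\gamma\ge T^{-1/3}$, and take $a_t=(-1)^{t+1}$. From round 2 on, $\phi_t$ alternates between two values at distance $\min\{\gamma,D\}$, with the larger value at even times. Hence $\theta_t$ is within $D\rho^{t-1}$ of a sequence of period two whose even value exceeds its odd value by $\frac\alpha{2-\alpha}\min\{\gamma,D\}$. Comparing with $0$ gives

$$R_T\ge\Big\lfloor\frac T2\Big\rfloor\frac\alpha{2-\alpha}\min\{\gamma,D\}-O(1)=\Omega(T^{2/3}).$$

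**3. Intermediate Steps.** In the remaining case let $B=\lfloor T^{1/4}\rfloor$, so that $\gamma B\to0$. Let $n$ be the largest multiple of $2B$ not exceeding $T-\lceil r/\gamma\rceil$. Then $n=(1-o(1))T$. For the first $n$ rounds, alternate runs of $B$ gains $+1$ and $B$ gains $-1$, starting with $+1$. Afterwards take $a_t=1$. We compare with the point $r$.

For large $T$, the projection is inactive in the first phase. There $\theta_t=\gamma\sum_{j<t}(1-\rho^{t-j})a_j$. Since $\sum_{t\le n}a_t=0$, the regret of this phase is

$$-\sum_{t\le n}a_t\theta_t=\frac\gamma2\sum_{j,t\le n}\rho^{|t-j|}a_ja_t=(1-o(1))\frac{\gamma T}2\cdot\frac{2-\alpha}\alpha.$$

For the last equality, consider the times $t$ at distance at least $\sqrt B$ from the ends of their run. For these, the sum over $j$ tends uniformly to $(1+\rho)/(1-\rho)$. The other times form a vanishing fraction and have bounded sums.

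In the second phase, $\theta_{n+1+i}\le\gamma(B+i)$. Its regret is at least

$$\sum_{i\ge0}(r-\gamma B-\gamma i)_+\ge\frac{(r-\gamma B)^2}{2\gamma}=(1-o(1))\frac{r^2}{2\gamma}.$$

Add the two phases and apply the arithmetic–geometric mean inequality. ∎

### A.6 Proof of Theorem 3 (Exact Dimension-Free Constant)

**1. Upper Bound.** Place the origin at the center of the smallest enclosing ball, take $r=D/\sqrt2$, and start at $\theta_1=\phi_1=0$. Set

$$\kappa=\frac rG\sqrt{\frac{2-\alpha}{\alpha T}},\qquad \Delta_t=\phi_{t+1}-\theta_t.$$

For $u\in\mathcal X$, the optimality condition of the projection reads $\langle\kappa g_t+\Delta_t,\ \theta_t+\Delta_t-u\rangle\le0$. Using $\theta_{t+1}=\theta_t+\alpha\Delta_t$, we obtain

$$\kappa\langle g_t,\theta_t-u\rangle\le\frac{\|\theta_t-u\|^2-\|\theta_{t+1}-u\|^2}{2\alpha}+\kappa G\|\Delta_t\|-\frac{2-\alpha}2\|\Delta_t\|^2.$$

The last two terms sum to at most $\kappa^2G^2/(2(2-\alpha))$. Therefore

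$$\sum_t\langle g_t,\theta_t-u\rangle\le\frac{r^2}{2\alpha\kappa}+\frac{\kappa G^2T}{2(2-\alpha)}=M.$$

Also $\|\phi_{t+1}-\theta_{t+1}\|\le\|\Delta_t\|\le\kappa G$, and $T\kappa^2G^2\le D^2/\alpha$. Both upper bounds now follow from (7).

**2. Lower Bound.** Take a regular simplex centered at the origin whose $K$ vertices are unit vectors. Its diameter is $\sqrt{2K/(K-1)}$. Let $\mathcal X$ be the product of $T$ copies in orthogonal subspaces, scaled by $\lambda=D\sqrt{(K-1)/(2KT)}$. Then $\mathcal X$ has diameter $D$.

Independently for each $j$, let $\xi_j$ be a uniformly random vertex of the $j$-th unscaled copy. Use $\mathcal L_t(u)=-G\langle a_t,u\rangle$ with

$$a_t=\sqrt{1-\rho^2}\sum_{j\le t}\rho^{t-j}\xi_j,\qquad \|a_t\|\le1.$$

Compare with $u=\lambda\sum_j\xi_j$, and put $p_{tj}=\lambda-\langle\xi_j,\theta_t\rangle$. The point $\theta_j$ is independent of $\xi_j$, so $\mathbb Ep_{jj}=\lambda$. Since $\langle\xi_j,\phi\rangle\le\lambda$ on $\mathcal X$, recursion (2) gives $p_{t+1,j}\ge\rho p_{tj}$. Thus

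$$\mathbb ER_T\ge G\sqrt{1-\rho^2}\sum_{j\le t\le T}\rho^{t-j}\,\mathbb Ep_{tj}\ge\frac{G\lambda}{\sqrt{1-\rho^2}}\sum_{t=1}^T(1-\rho^{2t})\ge\frac{G\lambda}{\sqrt{\alpha(2-\alpha)}}\Big(T-\frac1{2\alpha}\Big).$$

Let $K\to\infty$. ∎

### A.7 Proof of Proposition 3 (One Projection per Round)

**1. Comparison with the Mean Version.** Let $\bar\phi_t,\bar\theta_t$ be the iterates of the mean version on the realized gradients. Inequality (8) holds for $\bar\theta_t$ on every sample path. By unbiasedness,

$$\mathbb E\sum_t\langle\nabla\mathcal L_t(x_t),\bar\theta_t-\theta^\star\rangle\le rG\sqrt T+3DG\Psi. \tag{12}$$

The error $\zeta_j=\phi_j-\bar\phi_j$ has mean zero given the history up to and including $g_{j-1}$. That history determines $\pi_j=\Pi(z_j)$.

**2. Size of the Fluctuations.** Write $\|\cdot\|_{L^2}$ for the root mean square norm, and set $A=s\sqrt d+\gamma G/\alpha$. Nonexpansiveness gives

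$$\|\phi_j-\pi_j\|_{L^2}\le\gamma G+s\sqrt d,\qquad \|\pi_t-\pi_j\|\le\gamma G(t-j).$$

By (4) and the bound stated after it, each of $\phi_t$, $\theta_t$ and $x_t$ is within $A$ of $\pi_t$ in $L^2$. In particular, $\mathbb E\|\phi_t-\theta_t\|^2\le4A^2$. A conditional mean minimizes the mean square error, so $\|\zeta_j\|_{L^2}\le\|\phi_j-\pi_j\|_{L^2}\le A$.

**3. Final Bound.** The losses are fixed in advance, so $\mathbb E\langle\nabla\mathcal L_t(\pi_j),\zeta_j\rangle=0$. Smoothness and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathbb E\langle\nabla\mathcal L_t(x_t),\theta_t-\bar\theta_t\rangle&=\sum_{j\le t}c_j\rho^{t-j}\,\mathbb E\langle\nabla\mathcal L_t(x_t)-\nabla\mathcal L_t(\pi_j),\zeta_j\rangle\\&\le\eta A\sum_{j\le t}c_j\rho^{t-j}\big(A+\gamma G(t-j)\big)\le2\eta A^2.\end{aligned}$$

Combining this with (6) and (12) yields

$$\mathbb ER_T\le rG\sqrt T+3DG\Psi+4\eta TA^2.$$

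Finally, $A\le\gamma G(1+k\sqrt d)/\alpha$ and $T\gamma^2G^2\le r^2$. ∎
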